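# Banded Nonnegativity Certificates in the Bernstein Basis: Exponential Accuracy in Every Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric mean test of Harris and Parrilo certifies nonnegativity on an interval using tridiagonal Gram matrices. We ask how much is lost when Gram matrices are restricted to bandwidth $k$. We prove that the worst-case additive loss, relative to the largest Bernstein coefficient, is $e^{-\Theta(k)}$ in every degree $d\ge 2k+2$, with absolute constants. The same holds for polynomial matrices of any size. Bandwidth $O(\log(1/\varepsilon))$ therefore gives accuracy $\varepsilon$, without subdivision or degree elevation. For small $k$ we give an explicit guarantee: multiplying the negative coefficients of a nonnegative polynomial by $k/(k+1)$ always produces a certificate. By duality, we obtain a de Finetti theorem for the full law of a finite exchangeable sequence.

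## 1 Introduction

The Bernstein polynomials of degree $d$ are
$$b_i(x)=b_i^d(x)=\binom di x^i(1-x)^{d-i},\qquad 0\le i\le d.$$
Write a polynomial as $p=\sum_i p_ib_i$, and let $\|p\|_B=\max_i|p_i|$. Let $\mathcal P_d$ be the set of polynomials of degree at most $d$ that are nonnegative on $[0,1]$. Certificates of membership in $\mathcal P_d$ can be ordered by the shape of their Gram matrices in the Bernstein basis.

1. **Full matrices:** The Markov–Lukács theorem [18, Theorem 1.21.1] describes $\mathcal P_d$ exactly by two positive semidefinite matrices of size about $d/2$. Every exact semidefinite description needs blocks whose size grows linearly in $d$ [2].

2. **Diagonal matrices:** These give the set $\mathcal{NB}_d$ of polynomials with all $p_i\ge0$.

3. **Tridiagonal matrices:** Harris and Parrilo [10] use these to derive a second order cone condition, and from it an explicit set $\mathcal{GB}_d$ defined by geometric means. Their cone condition is exact for cubics but fails for $(2x-1)^4$.

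We ask how wide the band must be to keep the loss small as the degree grows.

**Definition 1.** $\mathcal{BB}_{d,k}$ ("Banded Bernstein") is the convex cone generated by the polynomials
$$x^a(1-x)^bq(x)^2,\qquad \deg q\le k,\quad a+b+2\deg q\le d. \tag{1}$$

These are the polynomials with Markov–Lukács Gram matrices of bandwidth $k$, since a banded positive semidefinite matrix has a banded Cholesky factor. In particular,
$$\mathcal{BB}_{d,0}=\mathcal{NB}_d\subset\mathcal{GB}_d\subset\mathcal{BB}_{d,1},$$
and $\mathcal{BB}_{d,k}=\mathcal P_d$ when $d\le 2k+1$. When $d>2k$, we can multiply (1) by powers of $x+(1-x)$ and absorb squares into $q$. This shows that the members of $\mathcal{BB}_{d,k}$ are exactly the sums
$$\sum_{j=0}^{d-2k}b_j^{d-2k}(x)\,\sigma_j(x),\qquad \sigma_j\text{ a sum of squares of degree at most }2k. \tag{2}$$
Membership is therefore a semidefinite program with $d-2k+1$ blocks of size $k+1$.

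A nonzero polynomial with more than $k$ distinct zeros in $(0,1)$ never lies in $\mathcal{BB}_{d,k}$, so some slack is needed.

**Definition 2.** The *loss* $\varepsilon_{d,k}$ is the infimum of all $\varepsilon\ge0$ such that $p+\varepsilon\|p\|_B\in\mathcal{BB}_{d,k}$ for every $p\in\mathcal P_d$.

Our main result determines the loss up to the constant in the exponent.

**Theorem 1.** *There are absolute constants $C,c>0$ such that for all $k\ge0$ and $d\ge2k+2$,*
$$e^{-8(k+1)}\le\varepsilon_{d,k}\le Ce^{-ck}.$$

The constant $c$ from our proof is small, so we also give a bound that is useful for narrow bands. Let $p^+=\sum_i\max(p_i,0)b_i$ and $p^-=p^+-p$.

**Theorem 2.** *If $p\in\mathcal P_d$, then $p^+-\frac{k}{k+1}p^-\in\mathcal{BB}_{d,k}$.*

We prove Theorem 2 in Section 3 and Theorem 1 in Section 4. Section 5 extends Theorem 1 to polynomial matrices with the same constants. Section 6 gives the probabilistic consequence.

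### 1.1 Related work

The closest work besides [10] is that of Averkov and Scheiderer [3]. After a change of variables, $\mathcal{BB}_{d,k}$ is their cone of sums of nonnegative polynomials with $2k+1$ terms. They prove that such sparse polynomials have banded certificates, and they propose the cones as a hierarchy of relaxations. Lemma 1 below adapts their argument to a fixed sign pattern. We know of no earlier bound on how fast this hierarchy converges in $k$.

The case $k=1$ is the univariate cone of AM-GM certificates [5, 12]. In this case, the dual of Theorem 2 says that a log-convex sequence is within a constant factor of a moment sequence. Approximations of that kind are known in function theory; see [1].

Convergence rates are usually studied by raising the degree of the certificate, as in Pólya's theorem [16] and the moment-SOS hierarchies [11, 17]. The hierarchy of [14] has small blocks, but it also converges by raising the degree. Here the degree stays fixed and only the bandwidth grows.

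Several ingredients have classical precedents. The averaging in Section 3 resembles Knabe's argument for spin chains [13]. Reduction to degree about $\sqrt d$ goes back to Newman and Rivlin [15]. Lemma 3(b) adapts the usual proof of Jackson's theorem, and Lemma 3(c) is in the spirit of Coppersmith and Rivlin [6]. The additional difficulty here is that a polynomial with tiny values can have large Bernstein coefficients. Each approximation error thus needs a banded certificate of its own.

## 2 Preliminaries

### 2.1 Notation

Let $\mathbb R_d[x]$ be the space of polynomials of degree at most $d$, and let $\|p\|_\infty$ be the maximum of $|p|$ on $[0,1]$. Bernstein coefficients and $\|\cdot\|_B$ always refer to degree $d$, even when the polynomial has smaller degree. Since $\sum_ib_i=1$, we have $\|p\|_\infty\le\|p\|_B$ and $p+\|p\|_B\in\mathcal{NB}_d$.

We use two changes of variables. The *angle* $\theta=\theta(x)\in[0,\pi]$ is given by $x=\sin^2(\theta/2)$. The substitution $z=x/(1-x)$ gives $p(x)=(1-x)^d\hat p(z)$, where
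$$\hat p(z)=\sum_i\binom di p_iz^i .$$
The map $p\mapsto\hat p$ preserves the signs of the coefficients. It sends $\mathcal P_d$ to the polynomials of degree at most $d$ that are nonnegative on $(0,\infty)$. It sends $\mathcal{BB}_{d,k}$ to the cone generated by
$$z^aq(z)^2,\qquad \deg q\le k,\quad a+2\deg q\le d. \tag{3}$$

### 2.2 Banded certificates and signs

**Definition 3.** A polynomial $f=\sum_{l=0}^N(-1)^la_lz^{u_l}$, with $a_l>0$ and $u_0<\dots<u_N$, is *tight* if it has $N$ positive zeros, counted with multiplicity.

This is the largest number of zeros that Descartes' rule allows.

**Lemma 1.** *Let $p\in\mathcal P_d$. Then $\hat p$ is a sum of tight polynomials that are nonnegative on $(0,\infty)$ and whose nonzero coefficients have the same signs as the corresponding coefficients of $\hat p$. If at most $k$ of the $p_i$ are negative, then $p\in\mathcal{BB}_{d,k}$.*

*Proof.* The nonnegative polynomials obeying the sign constraint form a closed pointed cone. Hence $\hat p$ is a sum of extreme elements of this cone. Let $f$ be one of them, with $N+1$ terms.

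Suppose $f$ has fewer than $N$ positive zeros. Then some $h$, not a multiple of $f$, uses only the monomials of $f$ and vanishes to at least the same order at those zeros. The ratio $h/f$ is bounded on $(0,\infty)$. So $f\pm th$ lies in the cone for small $t>0$, contradicting extremality. By Descartes' rule, $f$ is tight.

Positive zeros of $f$ have even order. Thus $N=2m$ and $f=gq^2$, where $q$ has degree $m$ and only positive zeros. Multiplication by $z-\zeta$ with $\zeta>0$ adds at least one sign change to a coefficient sequence; this is the standard step in the proof of Descartes' rule. So $g$ has no sign changes, and its coefficients are nonnegative. Finally, $f$ has $m$ negative coefficients. Under the last hypothesis $m\le k$, and $f$ is a sum of terms (3). ∎

## 3 Small bandwidth

### 3.1 Averaging over windows

We first show that a tight polynomial can be cut into short nonnegative pieces.

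**Lemma 2.** *Let $f=\sum_{l=0}^{2m}(-1)^la_lz^{u_l}$ be tight and nonnegative on $(0,\infty)$. For $0\le s\le t\le m$, the section $F=\sum_{l=2s}^{2t}(-1)^la_lz^{u_l}$ is nonnegative on $(0,\infty)$.*

*Proof.* First consider any tight $f$, with zeros $z_1\le\dots\le z_N$. Put $z_0=0$ and $z_{N+1}=\infty$, and let $L_i$ be the sum of the terms with $l\le i$. We claim that
$$(-1)^iL_i(z)\ge0\quad\text{for }z\ge z_i. \tag{4}$$
We use induction on $N$. The case $i=0$ is clear, so let $i\ge1$. We may assume $u_0=0$.

The polynomial $f(z_iw)/(1-w)$ has $N-1$ positive zeros in $w$. Its coefficients are $L_0(z_i),\dots,L_{N-1}(z_i)$, in order and possibly repeated. These must alternate in sign, and $L_N(z_i)=0$. Hence (4) holds at $z=z_i$.

By Rolle's theorem, $-f'$ is tight with zeros $z'_j\le z_{j+1}$. The induction hypothesis gives $(-1)^iL_i'(z)\ge0$ for $z\ge z'_{i-1}$, and therefore for $z\ge z_i$. This proves (4).

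Now let $N=2m$, and let $R_i$ be the sum of the terms with $l\ge i$. Applying (4) to $z^{u_N}f(1/z)$ gives $(-1)^iR_i(z)\ge0$ for $0<z\le z_{i+1}$. With $L_{-1}=R_{N+1}=0$, we have
$$F=L_{2t}-L_{2s-1}=R_{2s}-R_{2t+1}=f-L_{2s-1}-R_{2t+1}.$$
The first expression is nonnegative for $z\ge z_{2t}$, the second for $z\le z_{2s+1}$, and the third for the remaining $z$. ∎

*Proof of Theorem 2.* The summands in Lemma 1 do not cancel each other's coefficients, so we may assume that $\hat p$ is tight, with $2m+1$ terms. For $j=-k,\dots,m$, take the section with $[s,t]=[j,j+k]\cap[0,m]$. It is nonnegative by Lemma 2 and has at most $k$ negative coefficients. By Lemma 1 it has a certificate of bandwidth $k$. Each positive term of $\hat p$ lies in $k+1$ of these sections, and each negative term lies in $k$. Summing gives $(k+1)p^+-kp^-\in\mathcal{BB}_{d,k}$. ∎

**Example 1.** The polynomial $(2x-1)^4$ has coefficients $(1,-1,1,-1,1)$, and $\hat p=(1-z)^4$. For $k=1$, the sections are
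$$1,\qquad 1-4z+6z^2,\qquad 6z^2-4z^3+z^4,\qquad z^4.$$
Half of their sum certifies the coefficient vector $(1,-\frac12,1,-\frac12,1)$.

Let $p_{\min}$ be the minimum of $p$ on $[0,1]$, and let $\beta_k=\sup\{\lambda:p-\lambda\in\mathcal{BB}_{d,k}\}$. Then $\beta_0=\min_ip_i$ is the usual Bernstein lower bound.

**Corollary 1.** *For every $p\in\mathbb R_d[x]$, we have $p_{\min}-\beta_k\le(p_{\min}-\beta_0)/(k+1)$.*

*Proof.* Let $g=p-p_{\min}$. Theorem 2 gives $g+\frac1{k+1}g^-\in\mathcal{BB}_{d,k}$, and every coefficient of $g^-$ is at most $p_{\min}-\beta_0$. ∎

### 3.2 How much shrinking is needed?

Theorem 2 changes each coefficient in proportion to its own size. Under this stricter measure of error, exponential accuracy is impossible.

**Proposition 1.** *If $\gamma>\cos\frac{\pi}{k+2}$, there are $d$ and $p\in\mathcal P_d$ with $p^+-\gamma p^-\notin\mathcal{BB}_{d,k}$.*

*Proof.* Choose $t>0$ with $2t\cos\frac\pi{k+2}<1<2t\gamma$, and then choose $m$ with $m+1<2t\gamma m$. Let $d=2m$ and
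$$\hat p(z)=\Big(\sum_{j=0}^m(-1)^jR^{-2j^2}z^j\Big)^2.$$
Define a linear functional by $\Lambda(z^i)=R^{i^2}$ for even $i$ and $\Lambda(z^i)=tR^{i^2+1}$ for odd $i$.

Rescale the matrix $(\Lambda(z^{a+i+j}))_{i,j=0}^k$ to have unit diagonal. Its entries are $R^{-(i-j)^2}$ when $i-j$ is even. When $i-j$ is odd, there is an extra factor $tR$ for even $a$ and $1/(tR)$ for odd $a$.

Let $R\to\infty$. For odd $a$, the matrix tends to the identity. For even $a$, it tends to a tridiagonal matrix with smallest eigenvalue $1-2t\cos\frac\pi{k+2}>0$. So $\Lambda$ is nonnegative on (3) for large $R$. But its value on $\hat p^+-\gamma\hat p^-$ tends to $m+1-2t\gamma m<0$. ∎

## 4 Large bandwidth

The upper bound in Theorem 1 takes two steps. First we replace $p$ by a polynomial whose degree is a small multiple of $\sqrt{kd}$, and we certify the difference. Then we certify the replacement by truncating the Taylor series of its Markov–Lukács factors.

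### 4.1 Three estimates

Let $\mathcal Lf=-(x(1-x)f')'$ be the Legendre operator. From $x(1-x)b_i'=(i-dx)b_i$ we get
$$\mathcal Lb_i=\Big(d+2i(d-i)-i^2\,\frac{1-x}{x}-(d-i)^2\frac{x}{1-x}\Big)b_i,$$
which is a combination of $b_{i-1},b_i,b_{i+1}$. Hence $\mathcal L^rb_i$ has at most $2r+1$ nonzero Bernstein coefficients.

The next lemma is proved in Appendix A.

**Lemma 3.** *There is an absolute constant $C_1\ge1$ such that the following hold for all $d,r,D\ge1$ and $h\in\mathbb R_d[x]$.*

*(a) $\|\mathcal L^rh\|_\infty+d^{-1/2}\|\partial_\theta\mathcal L^rh\|_\infty\le(C_1dr)^r\|h\|_B$.*

*(b) There are linear maps $K,G$ on $\mathbb R_d[x]$, depending only on $d$ and $D$ and commuting with $\mathcal L$, such that*
$$h=Kh+\mathcal LGh,\qquad \deg Kh\le D,\qquad \|Gh\|_B\le C_1D^{-2}\|h\|_B.$$

*(c) If $\deg h\le D\le d/2$, then $\|h\|_B\le e^{4D^2/d}\|h\|_\infty$.*

### 4.2 Reducing the degree

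Let $A=\sqrt e\,C_1$.

**Proposition 2.** *Let $r\ge1$ and $D\ge A\sqrt{dr}$ be integers, and let $\|p\|_B\le1$. There is a polynomial $\tilde p$ of degree at most $D$ such that*
$$72e^{-r}\pm(p-\tilde p)\in\mathcal{BB}_{d,2r+1}.$$

*Proof.* Let $\tilde p=p-(\mathrm{Id}-K)^rp$. It lies in the range of $K$, so its degree is at most $D$. Define
$$h=(C_1dr)^rG^rp,\qquad f_i=(C_1dr)^{-r}\mathcal L^rb_i .$$
By Lemma 3(b), we have $p-\tilde p=\sum_ih_if_i$ with $|h_i|\le e^{-r}$. Applying Lemma 3(a) to all polynomials with coefficients $\pm1$ gives, at every point,
$$\sum_i|f_i|\le1,\qquad \sum_i|\partial_\theta f_i|\le\sqrt d. \tag{5}$$

We now construct $M_i\in\mathcal{NB}_d$ with $M_i\ge|f_i|$ on $[0,1]$ and $\|\sum_iM_i\|_B\le72$. Divide the angles $[0,\pi]$ into $\lfloor\pi\sqrt d\rfloor$ equal closed intervals $J$. Their length is between $d^{-1/2}$ and $2d^{-1/2}$, so (5) gives $\sum_i\max_J|f_i|\le3$. Let
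$$\phi_J=2\sum_{l:\ \operatorname{dist}(\theta(l/d),J)\le5/\sqrt d}b_l .$$
Each $l$ occurs for at most $12$ intervals.

For $0<x<1$ and $0\le a\le1$, comparing an arc with its chord gives
$$\frac{(\theta(a)-\theta(x))^2}{\pi^2}\le(\sqrt a-\sqrt x)^2+(\sqrt{1-a}-\sqrt{1-x})^2\le\frac{(a-x)^2}{x(1-x)}.$$
The variance of the binomial distribution then yields $\sum_l(\theta(l/d)-\theta(x))^2b_l(x)\le\pi^2/d$. Since $\pi^2/25<1/2$, Chebyshev's inequality shows that $\phi_J\ge1$ on $J$. Hence
$$M_i=\sum_J\big(\max_J|f_i|\big)\phi_J$$
dominates $|f_i|$, and $\|\sum_iM_i\|_B\le3\cdot2\cdot12=72$.

The polynomials $M_i\pm f_i$ are nonnegative and have at most $2r+1$ negative coefficients. By Lemma 1 they lie in $\mathcal{BB}_{d,2r+1}$. The result follows from the identity
$$72e^{-r}\pm(p-\tilde p)=e^{-r}\Big(72-\sum_iM_i\Big)+\sum_i\Big[\frac{e^{-r}\pm h_i}{2}(M_i+f_i)+\frac{e^{-r}\mp h_i}{2}(M_i-f_i)\Big]. \tag{6}$$
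∎

### 4.3 Certifying a polynomial of low degree

**Proposition 3.** *There is an absolute constant $\delta\in(0,\frac12]$ with the following property. Let $1\le k\le d$, let $D\le\delta\sqrt{kd}$ be an odd positive integer, and let $f\in\mathcal P_D$. Then*
$$f+6e^{-k}\|f\|_\infty\in\mathcal{BB}_{d,k}.$$

*Proof.* Assume $\|f\|_\infty\le1$. The Markov–Lukács theorem gives $f=xs_1^2+(1-x)s_2^2$ with $\deg s_j\le(D-1)/2$. Let $T_j(x,a)$ be the Taylor polynomial of $s_j$ of order $k$ about $a$, evaluated at $x$. Put $N=d-D\ge d/2$ and
$$\tilde f(x)=\sum_{l=0}^Nb_l^N(x)\Big[x\,T_1\big(x,\tfrac lN\big)^2+(1-x)\,T_2\big(x,\tfrac lN\big)^2\Big]. \tag{7}$$
By Definition 1, $\tilde f\in\mathcal{BB}_{d,k}$.

Each $T_j$ has total degree at most $(D-1)/2$ in $(x,a)$, and $\sum_l(l/N)^mb_l^N(x)$ has degree at most $m$. Therefore $\deg\tilde f\le D$. It suffices to show that
$$\|f-\tilde f\|_\infty\le6e^{-2k}. \tag{8}$$
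Indeed, Lemma 3(c) then gives $\|f-\tilde f\|_B\le6e^{-k}$, so $f-\tilde f+6e^{-k}\in\mathcal{NB}_d$.

Fix $0<x<1$, and let $v=x(1-x)$ and $g_m=s_1^{(m)}(x)/m!$. Truncating each term of $s_1(y)=\sum_mg_m(y-x)^m$ about $y=a$ gives
$$|s_1(x)-T_1(x,a)|\le\sum_{k<m\le D}2^m|g_m|\,|a-x|^m. \tag{9}$$
For each $m$ in this sum, put $\tau=m/D$ and $\rho=\tau\sqrt v+\tau^2$.

**Bounding the derivatives.** The function $\sin w\cdot s_1(\sin^2w)$ is a trigonometric polynomial of degree at most $D$, bounded by $1$ for real $w$. Its modulus is therefore at most $e^{D|\operatorname{Im}w|}$. Equivalently, for complex $\zeta$,
$$|\zeta|^{1/2}|s_1(\zeta)|\le e^{D\eta/2},\qquad\text{where }\eta\ge0\text{ and }\cosh\eta=|\zeta|+|1-\zeta| .$$

Let $|\zeta-x|=R\le4\rho$. Use the triangle inequality, or use $|\zeta|\le(x^2+|\zeta|^2)/(2x)$ and its analogue for $1-\zeta$. This gives
$$\cosh\eta\le1+\min\Big(2R,\frac{R^2}{2v}\Big)\le1+32\tau^2,$$
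where the last step treats $\tau\ge\sqrt v$ and $\tau\le\sqrt v$ separately. Hence $\eta\le8\tau$.

Choose $R=\rho$ if $\rho\le x/2$, and $R=4\rho$ otherwise. In both cases $|\zeta|\ge x/2$ on the circle, so Cauchy's estimate gives
$$\sqrt x\,|g_m|\le\sqrt2\,e^{4m}\rho^{-m}. \tag{10}$$

**Bounding the moments.** Let $a=l/N$ with probability $b_l^N(x)$. The moment form of Bernstein's inequality [4, Chapter 2] states that
$$\big(\mathbb E|a-x|^{2m}\big)^{1/(2m)}\le C_2\Big(\sqrt{\frac{mv}{N}}+\frac mN\Big)$$
for an absolute constant $C_2$. Since $m>k$, we have $m/N\le2\tau^2D^2/(md)\le2\delta^2\tau^2$. The right side is therefore at most $2C_2\delta\rho$.

Combining this with (9), (10) and Minkowski's inequality gives
$$\big(\mathbb E\,x|s_1(x)-T_1(x,a)|^2\big)^{1/2}\le\sqrt2\sum_{m>k}(4e^4C_2\delta)^m\le e^{-2k},$$
provided $4e^4C_2\delta\le e^{-2}$. As $\sqrt x\,|s_1(x)|\le1$, it follows that $\mathbb E\,x|s_1^2-T_1^2|\le3e^{-2k}$. The substitution $x\mapsto1-x$ gives the same bound for the second term of (7). This proves (8). ∎

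### 4.4 Proof of Theorem 1

**Upper bound.** Let $p\in\mathcal P_d$ with $\|p\|_B\le1$. Put $c=(\delta/(3A))^2$ and $r=\lfloor ck\rfloor$. If $r=0$, then $p+1\in\mathcal{NB}_d$ gives the bound with $C=e$.

Otherwise $2r+1\le k$. Let $D$ be the least odd integer with $D\ge A\sqrt{dr}$. Then $D\le3A\sqrt{dr}\le\delta\sqrt{kd}$. Take $\tilde p$ from Proposition 2, and put $\epsilon=72e^{-r}$ and $f=\tilde p+\epsilon$. Since $|p-\tilde p|\le\epsilon$ on $[0,1]$, we have $0\le f\le145$ there. By Propositions 2 and 3, both summands in
$$p+2\epsilon+870e^{-k}=(\epsilon+p-\tilde p)+(f+870e^{-k})$$
lie in $\mathcal{BB}_{d,k}$. So $C=144e+870$ works.

**Lower bound.** Let $m=k+1$, so that $2m\le d$, and rescale by $u=dz/m$. Define
$$\Lambda(g)=\int_0^1\frac{g(u)\,du}{\pi\sqrt{u(1-u)}}-\frac{g(0)}{2k+1}.$$
Let $t_j(u)=\cos(j\arccos(1-2u))$ be the shifted Chebyshev polynomials. For $q=\sum_{j\le k}c_jt_j$, the integral of $q^2$ is $c_0^2+\frac12\sum_{j\ge1}c_j^2$, and $q(0)=\sum_jc_j$. Cauchy–Schwarz gives $\Lambda(q^2)\ge0$. Clearly $\Lambda(u^aq^2)\ge0$ for $a\ge1$. Hence $\Lambda$ is nonnegative on (3).

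Define $p\in\mathcal P_d$ by $\hat p=(1+2t_1+\dots+2t_m)^2=\sum_i\alpha_iu^i$. Then
$$\Lambda(\hat p)=(2m+1)-\frac{(2m+1)^2}{2m-1}\le-2,\qquad \Lambda\big((1+z)^d\big)\le e^m .$$
Since $\binom di\ge(d/i)^i$ and $i\le2m$, we have
$$|p_i|=|\alpha_i|\,(d/m)^i\Big/\binom di\le2^i|\alpha_i|.$$
The coefficients of each $t_j$ alternate in sign, and $t_j(-2)\le10^j$. So $\|p\|_B\le(2m+1)^2100^m\le900^m$.

If $p+\varepsilon\|p\|_B\in\mathcal{BB}_{d,k}$, applying $\Lambda$ gives $\varepsilon\ge2(900e)^{-m}\ge e^{-8m}$. ∎

## 5 Polynomial matrices

Now let $P=\sum_ib_iP_i$, where the $P_i$ are real symmetric $n\times n$ matrices. Define $\|P\|_B$ and $\|P\|_\infty$ using the spectral norm.

**Definition 4.** $\mathcal{BB}^n_{d,k}$ is the convex cone generated by the matrices $x^a(1-x)^bQ(x)^TQ(x)$, where $Q$ is a polynomial matrix with $n$ columns, $\deg Q\le k$, and $a+b+2\deg Q\le d$.

Membership is a semidefinite program with blocks of size $n(k+1)$. We need the matrix version of the Markov–Lukács theorem.

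**Fact 1** ([8]). *Let $D$ be odd, and let $F$ be a real symmetric polynomial matrix of degree at most $D$ with $F\succeq0$ on $[0,1]$. Then $F=xS_1^TS_1+(1-x)S_2^TS_2$ for real, possibly rectangular, polynomial matrices $S_j$ of degree at most $(D-1)/2$.*

**Theorem 3.** *Let $C,c$ be the constants from Section 4.4, and let $d\ge2k+2$. For every $n$, if $P$ has degree at most $d$ and $P\succeq0$ on $[0,1]$, then*
$$P+Ce^{-ck}\|P\|_B\,I\in\mathcal{BB}^n_{d,k}.$$

*Proof.* Apply $K$, $G$ and $\mathcal L$ entrywise. The estimates of Lemma 3 hold for symmetric polynomial matrices, because they hold for $y^TP(x)y$ for each unit vector $y$.

In Proposition 2, the scalar polynomials $f_i$ and $M_i$ do not change. The numbers $h_i$ become symmetric matrices $H_i$ with $\|H_i\|\le e^{-r}$. Each term on the right of (6) is then a member of $\mathcal{BB}_{d,2r+1}$ multiplied by a constant positive semidefinite matrix, namely $e^{-r}I$ or $\frac12(e^{-r}I\pm H_i)$. So each term lies in $\mathcal{BB}^n_{d,2r+1}$.

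In Proposition 3, use Fact 1 and replace $T_j^2$ by $T_j^TT_j$ in (7). The growth bound for trigonometric polynomials and Cauchy's estimate hold in the spectral norm, as one sees by pairing with unit vectors. Hence (9) and (10) hold with the same constants. The inequality
$$\|S^TS-T^TT\|\le2\|S\|\|S-T\|+\|S-T\|^2$$
then gives (8).

The two propositions combine as in Section 4.4, with inequalities read in the Loewner order. ∎

Taking $P=pI$ shows that the lower bound of Theorem 1 also holds for every $n$.

**Remark 1.** The inclusion $\mathcal{GB}_d\subset\mathcal{BB}_{d,1}$ does not extend to the matrix test in Definition 14 of the September 2023 version of [10]. For cubics, with $A_i=\binom3iP_i$, that test requires $A_0,A_3\succeq0$ and
$$A_1+2\,A_0\#(A_2)_+\succeq0,\qquad A_2+2\,A_3\#(A_1)_+\succeq0.$$
Here $\#$ is the matrix geometric mean and $(\cdot)_+$ is the positive part. Take
$$A_0=\begin{pmatrix}36&0\\0&0\end{pmatrix},\quad A_1=\begin{pmatrix}1&7\\7&1\end{pmatrix},\quad A_2=\begin{pmatrix}16&0\\0&-3\end{pmatrix},\quad A_3=\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$
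The two matrices to be tested are $\left(\begin{smallmatrix}49&7\\7&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}20&4\\4&1\end{smallmatrix}\right)$, and both are positive semidefinite. Yet $P(\frac12)_{22}=-\frac18$. So Theorem 4 of that version fails as stated. The scalar test is unaffected, and our proofs use neither.

## 6 Exchangeable sequences

Diaconis and Freedman [9] show that any $j$ terms of an exchangeable binary sequence of length $d$ are within $O(j/d)$ of a mixture of i.i.d. sequences. The whole sequence can be far from every such mixture, as the uniform law on balanced strings shows. A condition on short blocks rules this out.

**Corollary 2.** *Let $X_1,\dots,X_d\in\{0,1\}$ be exchangeable, with $d\ge2k+2$. Suppose that, conditionally on each outcome of $X_{2k+1},\dots,X_d$ of positive probability, $(X_1,\dots,X_{2k})$ is a mixture of i.i.d. sequences. Then the law of $(X_1,\dots,X_d)$ is within $Ce^{-ck}$, in total variation, of a mixture of i.i.d. sequences.*

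*Proof.* Define $\Lambda$ on $\mathbb R_d[x]$ by $\Lambda(b_i)=\Pr(X_1+\dots+X_d=i)$. The hypothesis says that each functional $\sigma\mapsto\Lambda(b_j^{d-2k}\sigma)$ on $\mathbb R_{2k}[x]$ is integration against a nonnegative measure. By (2), $\Lambda$ is nonnegative on $\mathcal{BB}_{d,k}$.

If $\|p\|_B\le1$, then $\|p-p_{\min}\|_B\le2$, so $\Lambda(p)\ge p_{\min}-2\varepsilon_{d,k}$. Let $\mu$ range over probability measures on $[0,1]$. The minimax theorem gives
$$\min_\mu\sum_i\Big|\int b_i\,d\mu-\Lambda(b_i)\Big|=\max_{\|p\|_B\le1}\big(p_{\min}-\Lambda(p)\big)\le2\varepsilon_{d,k}.$$
For exchangeable laws, the sum on the left is twice the total variation distance. ∎

## 7 Conclusion

Restricting Gram matrices to bandwidth $k$ loses $e^{-\Theta(k)}$ in the Bernstein norm, for every matrix size and every degree $d\ge2k+2$. We have not found the best constant in the exponent.

For coefficientwise accuracy, Theorem 2 and Proposition 1 place the best shrinking factor between $\frac k{k+1}$ and $\cos\frac\pi{k+2}$. These agree for $k\le1$. We expect the cosine to be correct for all $k$, but we have not proved this. It also remains open whether the factor $1/(k+1)$ in Corollary 1 can be made exponentially small.

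## A Proof of Lemma 3

Regard a polynomial in $x$ as a function on the unit sphere that depends only on the polar angle $\theta$. Then $\mathcal L=-\partial_\theta^2-\cot\theta\,\partial_\theta$ is minus the spherical Laplacian. Its eigenfunctions are the Legendre polynomials $\mathsf P_\ell(\cos\theta)$, with eigenvalues $\ell(\ell+1)$.

We use the standard description of the sphere by spin states. The point with polar angle $\theta$ and longitude $\varphi$ corresponds to the matrix $\xi\xi^*$, where
$$\xi=\big(\cos\tfrac\theta2,\ e^{\mathrm i\varphi}\sin\tfrac\theta2\big)^T.$$
Rotation by an angle $t$ is conjugation by $e^{\mathrm it\sigma/2}$, where $\sigma$ is a Hermitian matrix with eigenvalues $\pm1$, determined by the axis.

There are fixed orthonormal vectors $e_0,\dots,e_d$ with $\xi^{\otimes d}=\sum_je^{\mathrm ij\varphi}\sqrt{b_j(x)}\,e_j$. This has two consequences.

- If $H=\sum_jh_je_je_j^*$, then $h(x)=\operatorname{tr}(H(\xi\xi^*)^{\otimes d})$ and $\|H\|=\|h\|_B$.
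- For any Hermitian $H'$, the average over $\varphi$ of $\operatorname{tr}(H'(\xi\xi^*)^{\otimes d})$ is a polynomial with Bernstein coefficients $e_j^*H'e_j$.

**Part (a).** Consider a derivative of $h$ along $N$ successive unit-speed rotation fields. It equals $\partial_{t_1}\cdots\partial_{t_N}\Phi(0)$, where
$$\Phi(t)=\operatorname{tr}\big(H(g\xi\xi^*g^{-1})^{\otimes d}\big),\qquad g=\prod_{j=1}^Ne^{\mathrm it_j\sigma_j/2}.$$
The function $\Phi$ is entire. If all $|t_j|\le\eta/N$, then the eigenvalues of $W=g^*g$ lie in $[e^{-\eta},e^\eta]$. The trace norm of $g\xi\xi^*g^{-1}$ is
$$(\xi^*W\xi)^{1/2}(\xi^*W^{-1}\xi)^{1/2}\le\tfrac12\,\xi^*(W+W^{-1})\xi\le\cosh\eta\le e^{\eta^2/2}.$$
Hence $|\Phi|\le e^{d\eta^2/2}\|h\|_B$. With $\eta^2=N/d$, Cauchy's estimate bounds the derivative by $(edN)^{N/2}\|h\|_B$.

The Laplacian is the sum of the squares of three unit-speed rotation fields. At each point, $\partial_\theta$ also agrees with such a field. The two terms in (a) are therefore at most
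$$3^r(2edr)^r\|h\|_B\qquad\text{and}\qquad 3^rd^r\big(e(2r+1)\big)^{r+1/2}\|h\|_B.$$
Their sum is at most $(C_1dr)^r\|h\|_B$ for a suitable absolute constant $C_1$.

**Part (b).** Define $U_\alpha h$ by rotating $h$ through the angle $\alpha$ about an equatorial axis and then averaging over $\varphi$. A rotation replaces $H$ by a unitary conjugate, so the two facts above give
$$\|U_\alpha h\|_B\le\|h\|_B.$$

By the addition theorem for Legendre polynomials, $U_\alpha$ multiplies the $\ell$th eigenfunction by $\mathsf P_\ell(\cos\alpha)$. Integrating Legendre's equation twice gives, for $0\le\alpha<\pi$,
$$\mathrm{Id}-U_\alpha=\mathcal LG_\alpha,\qquad G_\alpha=\int_0^\alpha\frac1{\sin\beta}\int_0^\beta U_\gamma\sin\gamma\,d\gamma\,d\beta .$$
The norm of $G_\alpha$ with respect to $\|\cdot\|_B$ is at most $\int_0^\alpha\tan\frac\beta2\,d\beta\le\alpha\tan\frac\alpha2$. So $\|G_\alpha\|\sin\alpha\le\alpha^3/2$.

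Let $m=\lfloor D/3\rfloor+1$, and consider the Jackson kernel
$$\kappa(\alpha)=\Big(\frac{\sin(m\alpha/2)}{\sin(\alpha/2)}\Big)^6.$$
It is a polynomial in $\cos\alpha$ of degree $3(m-1)\le D$. Define $K$ and $G$ as the averages of $U_\alpha$ and $G_\alpha$ under the probability measure proportional to $\kappa(\alpha)\sin\alpha\,d\alpha$ on $[0,\pi]$. Both commute with $\mathcal L$, and $\mathrm{Id}=K+\mathcal LG$. By orthogonality, $K$ annihilates the eigenfunctions with $\ell>D$, so $\deg Kh\le D$.

The range $\alpha\le1/m$ shows that $\int\kappa\sin\alpha\,d\alpha=\Omega(m^4)$. The bound $\kappa\le\min(m,\pi/\alpha)^6$ shows that $\int\kappa\,\alpha^3\,d\alpha=O(m^2)$. Hence $\|G\|=O(m^{-2})=O(D^{-2})$, with absolute constants.

**Part (c).** The Bernstein–Durrmeyer operator
$$Mf=(d+1)\sum_ib_i\int_0^1b_if\,dx$$
satisfies $\|Mf\|_B\le\|f\|_\infty$. By [7], it multiplies the $\ell$th Legendre eigenfunction by
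$$\frac{d!\,(d+1)!}{(d-\ell)!\,(d+\ell+1)!}=\prod_{j>d}\Big(1-\frac{\ell(\ell+1)}{j(j+1)}\Big),$$
where the product telescopes. So on $\mathbb R_D[x]$,
$$M^{-1}=\prod_{j>d}\Big(\mathrm{Id}-\frac{\mathcal L}{j(j+1)}\Big)^{-1}.$$

For $f\in\mathbb R_D[x]$, Bernstein's inequality for trigonometric polynomials gives $\|\partial_\theta^2f\|_\infty\le D^2\|f\|_\infty$. Since $\partial_\theta f$ vanishes at $0$ and $\pi$, we also have $|\cot\theta\,\partial_\theta f|\le\|\partial_\theta^2f\|_\infty$. Thus $\mathcal L$ has norm at most $2D^2$ on $\mathbb R_D[x]$ with respect to $\|\cdot\|_\infty$.

Because $D\le d/2$, we have $2D^2/(j(j+1))\le\frac12$ for $j>d$. Using $(1-u)^{-1}\le e^{2u}$ for $0\le u\le\frac12$, we conclude that
$$\|h\|_B\le\|M^{-1}h\|_\infty\le\exp\Big(\sum_{j>d}\frac{4D^2}{j(j+1)}\Big)\|h\|_\infty\le e^{4D^2/d}\|h\|_\infty .$$
∎
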